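# Hankel-structured Recovery of Binary Shapes from Blurred Samples: A Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—Razavikia, Amini and Daei recover a binary image of $N$ pixels from blurred samples by minimizing the nuclear norm of a Hankel matrix. Their main theorem asserts exact recovery from $r\log^4N$ random samples, times incoherence, kernel and window factors, when the image is $r$-sparse under a known injective transform and the blur is separable and invertible. We show that this theorem is false in its stated generality, and we give a short, self-contained proof of a corrected version. The corrected kernel factor uses the spectral norm of a matrix whose column sums the original factor bounds. Each Hankel window length is replaced by the smaller of that length and its complement. When neither change raises the threshold, the original theorem and its noisy companion follow with their own constants. The proof needs no dual certificate, golfing scheme or matrix concentration inequality. It follows the point of least Schatten norm in a slice of the descent cone as the samples arrive. If the original kernel factor is kept, the same argument gives a bound of order $r^2\log^6N$, and the exponent of $r$ cannot be lowered for general transforms.**

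***Index Terms*—Binary shape, descent cone, Hankel structure, low-rank matrix recovery, uniform convexity.**

## I. Introduction

Two-level images describe silhouettes, printed characters and segmented scans. A camera blurs such an image and records only some of the resulting values, so reconstruction depends on prior structure. In [1], the structure is sparsity under a transform. The Fourier coefficients of the transformed image fill a low-rank Hankel matrix, whose nuclear norm is minimized subject to the data. The main result, [1, Theorem 1], concerns exact recovery from randomly placed samples.

The model for that result is the theorem of Chen and Chi [2] on sums of sinusoids without blur. Their proof builds an approximate dual certificate by the golfing scheme of Gross [3]. It splits the samples into batches, proves a near-isometry on a tangent space, and controls the iterates in several norms by Bernstein inequalities. Related guarantees appear in [4] and, for general index sets, in the recent work [5], which also rests on a near-isometry and a certificate. For ordinary matrix completion, [6] and [7] reach the optimal sample size by replacing golfing with moment estimates, while keeping the certificate. The proofs of [1] are in a separate supplement, which we have not seen.

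A blur makes the measurements non-orthogonal. Such measurements are studied for sparse vectors in [8] and for low-rank matrices in [9]. In both works, spectral properties of the whole measurement system enter the bound. The kernel parameter of [1] instead examines one measurement at a time, and this turns out to be insufficient.

Our argument draws on a different line of work. Schatten norms are uniformly convex [10], [11], and uniform convexity is combined with chaining in [12] to analyze random subsets of orthonormal systems. The randomized Kaczmarz method [13] and its Bregman version [14] turn a bound on the mean squared residual into geometric progress per random equation. Entropic descent has recently been applied to restricted isometries in [15].

### A. Contributions

The theorem of [1] cannot be proved as printed, because it is false. Theorem 1 below corrects two of its factors and keeps the constant, the power of the logarithm and the success probability. Section V shows that neither correction can be omitted. The printed statement follows whenever the windows span at most half of the Fourier grid and the corrected kernel parameter does not exceed the original one.

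The proof has two steps. First, every direction that does not increase the objective has measurements of large total energy. Second, among the suitably normalized directions that the samples have not yet excluded, we follow the shortest one. A new sample detects part of its energy, and uniform convexity forces the next shortest direction to be longer. Geometric growth of this length excludes all directions.

The first step is a primal version of a weighted-norm estimate from [2], whose constant is called the fiber parameter in [5]. The convexity inequality is that of [10], [11], and we include a proof. The one-step calculation is in the spirit of [13], [14]. Its use on slices of a descent cone, in Lemma 3, is new as far as we know.

### B. Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathrm H}Y)$. The spectral, Frobenius, nuclear and Schatten norms are $\|X\|$, $\|X\|_{\mathrm F}$, $\|X\|_*$ and $\|X\|_{S_\alpha}$, while $\|X\|_1$ sums the moduli of the entries. The operator norm $\|\cdot\|_{\mathrm{op}}$ is induced by the Frobenius norm. Logarithms are natural, $\mathrm j^2=-1$, and array indices start at zero.

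### C. Organization of the paper

Section II describes the model, and Section III states the results. Section IV proves the guarantees. Section V gives the counterexamples.

## II. Shape Images and Their Measurements

### A. Sampling and Recovery

Let $I\in\{0,1\}^{n_1\times n_2}$ and $N=n_1n_2\ge2$. Let $\mathcal W:\mathbb C^{n_1\times n_2}\to\mathbb C^{\widetilde n_1\times\widetilde n_2}$, with $\widetilde n_a\ge n_a$, be linear with a left inverse $\mathcal W^\dagger$. We assume that $\mathcal W(I)$ has $r\ge1$ nonzero entries.

The blurred image is $\Phi I\Psi^{\mathrm T}$, where $\Phi$ and $\Psi$ are invertible. It is observed on a set $\Omega$ chosen uniformly among the sets of $m$ pixels, and $\mathcal P_\Omega$ sets all other entries to zero. With $\mathcal F$ the 2D Fourier transform and $\mathscr H$ the Hankel map defined below, put $\mathcal L=\mathscr H\mathcal F\mathcal W$. The program of [1] is

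$$\min_{X\in[0,1]^{n_1\times n_2}}\|\mathcal L(X)\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(\Phi X\Psi^{\mathrm T})=\mathcal P_\Omega(\Phi I\Psi^{\mathrm T}).\tag{1}$$

For noisy data $R=\mathcal P_\Omega(\Phi I\Psi^{\mathrm T}+\Xi)$ with $\|\mathcal P_\Omega(\Xi)\|_{\mathrm F}\le\eta$, it is

$$\min_{X\in[0,1]^{n_1\times n_2}}\|\mathcal L(X)\|_*\quad\text{s.t.}\quad\|\mathcal P_\Omega(\Phi X\Psi^{\mathrm T})-R\|_{\mathrm F}\le\eta.\tag{2}$$

### B. Block Hankel Structure

Fix window lengths $1\le d_a\le n_a$ for $a=1,2$, and set

$$d_a'=\widetilde n_a-d_a+1,\qquad\delta_a=\min\{d_a,d_a'\},\qquad p=d_1d_2,\qquad q=d_1'd_2'.$$

The $p\times q$ matrix $\mathscr H(h)$ has entries $h_{i+j}$, where $i$ ranges over a $d_1\times d_2$ grid $J_L$ and $j$ over a $d_1'\times d_2'$ grid $J_R$.

Let $E_t$ be the indicator matrix of the antidiagonal $i+j=t$, and let $\omega_t$ be its number of ones. Each row and column of $E_t$ has at most one nonzero entry, so $\|E_t\|=1$. For $H=\mathscr H(h)$, define the vector $u(H)$ by $u_t(H)=\langle E_t,H\rangle=\omega_th_t$. Then

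$$\|u(H)\|_1=\|H\|_1,\qquad\|u(H)\|_\infty\le\|H\|_*.\tag{3}$$

Averaging along antidiagonals gives a left inverse $\mathscr H^\dagger$, and we put $\mathcal L^\dagger=\mathcal W^\dagger\mathcal F^{-1}\mathscr H^\dagger$. For a pixel $k$ with matrix unit $U_k$, define $A_k$ and $B_k$ by

$$\langle A_k,Y\rangle=\big(\Phi\mathcal L^\dagger(Y)\Psi^{\mathrm T}\big)_k,\qquad B_k=\mathcal L\big(\Phi^{-1}U_k\Psi^{-\mathrm T}\big).$$

For real $\Phi,\Psi$, these are the two matrices that appear in [1, (36)]. We have $\langle A_k,B_k\rangle=1$, and every $H$ in the range of $\mathcal L$ equals $\sum_k\langle A_k,H\rangle B_k$. Set

$$y_k(H)=\frac{\langle A_k,H\rangle}{\|A_k\|},\qquad K_{t,k}=\|A_k\|\,\langle E_t,B_k\rangle.$$

On the range of $\mathcal L$, it follows that

$$|y_k(H)|\le\|H\|_*,\qquad u(H)=K\,y(H).\tag{4}$$

Finally, let $\kappa_1,\dots,\kappa_r$ be the support of $\mathcal W(I)$. Let $V_L$ and $V_R$ have the entries $\exp\big(-2\pi\mathrm j(i_1\kappa_{l,1}/\widetilde n_1+i_2\kappa_{l,2}/\widetilde n_2)\big)$, with row index $i$ in $J_L$ and $J_R$ respectively. Then

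$$M:=\mathcal L(I)=V_LDV_R^{\mathrm T}$$

for a diagonal matrix $D$.

## III. Theoretical Guarantee

**Definition 1** (Incoherence). With $G_L=V_L^{\mathrm H}V_L/p$ and $G_R=V_R^{\mathrm H}V_R/q$, let

$$\rho_1=\max\{1/\sigma_{\min}(G_L),\ 1/\sigma_{\min}(G_R)\}.$$

Up to conjugation by diagonal unitaries, these are the Dirichlet-kernel matrices of [1], evaluated at normalized frequencies. Their diagonal entries are one, so $\rho_1\ge1$. In [1, (34)] the second window is printed with $n_a$ in place of $\widetilde n_a$; Remark 3 covers that reading too.

**Definition 2** (Kernel parameters). Let

$$\rho_2=\max_k\max\big\{\|A_k\|^2\|B_k\|_1^2,\ \|A_k\|_{\mathrm F}^2\|B_k\|_{\mathrm F}^2\big\},\qquad\rho_3=\max\{1,\|K\|^2\}.$$

The first is the parameter of [1]. It is at least one because $\langle A_k,B_k\rangle=1$. By (3), column $k$ of $K$ has $\ell_1$ norm $\|A_k\|\|B_k\|_1\le\sqrt{\rho_2}$.

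In this notation, [1, Theorem 1] asserts the following for $b_1\ge2$ and $b_2\ge4$. If

$$m>c\,\rho_1\rho_2\,r\,\frac{N}{d_1d_2}\log^4N,\qquad c=\max\{\tfrac{112}{3}(b_1+1),3b_2^2\},\tag{5}$$

then $I$ uniquely solves (1) with probability at least $1-N^{\max\{2-b_1,4-b_2\}}$. We prove the following version.

**Theorem 1.** *In the setting of Section II, let $b\ge2$ and suppose that*

$$m>\tfrac{112}{3}(b+1)\,\rho_1\rho_3\,r\,\frac{N}{\delta_1\delta_2}\log^4N.\tag{6}$$

*Then $I$ is the unique solution of* (1) *with probability at least $1-N^{1-b}$.*

**Theorem 2.** *Under the same assumptions, with probability at least $1-N^{1-b}$, every solution $\widehat I$ of* (2) *satisfies*

$$\|\mathcal L(\widehat I)-\mathcal L(I)\|_*\le\frac{N\sqrt{d_1d_2}\;\eta}{\sigma_{\min}(\Phi)\,\sigma_{\min}(\Psi)}\,\|\mathcal L\|_{\mathrm{op}}.\tag{7}$$

**Remark 1.** Suppose that $2d_a\le\widetilde n_a+1$ for $a=1,2$ and that $\|K\|^2\le\rho_2$. Then (5) implies (6) with $b=b_1$, and (7) implies the error bound [1, (41)]. Both theorems of [1] therefore hold as printed.

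Since $\|K\|^2$ is at most the largest absolute column sum times the largest absolute row sum, it is enough that the rows of $K$ obey the same bound $\sqrt{\rho_2}$ as its columns. In the unblurred setting of [1, Remark 2], $K$ is the identity and $\rho_2=\rho_3=1$.

**Remark 2.** If $d_1<d_1'$ and $d_2>d_2'$, or the reverse, then $\delta_1\delta_2<\min\{p,q\}$. For such windows, (6) is more demanding than the condition stated in [2] for unblurred samples. We do not recover that case of [2].

The next two results describe what the original parameter $\rho_2$ can guarantee.

**Theorem 3.** *Theorems 1 and 2 remain true when* (6) *is replaced by*

$$m>\tfrac{560}{3}(b+1)\,\rho_2\Big(\rho_1r\frac{N}{\delta_1\delta_2}\Big)^2\log^6N.\tag{8}$$

**Theorem 4.** *Let $\ell\ge1$, $s=2^\ell-1$, $n_a=\widetilde n_a=6s^2$, $d_a=3s^2$, and $\Phi=\Psi=\mathrm{id}$. There are an invertible $\mathcal W$ and a binary image $I$ with*

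$$r\le3s,\qquad\rho_1\le2,\qquad\rho_2\le144\,\ell^2,$$

*such that $I$ solves* (1) *with probability at most $2\ell m/s^2$.*

For these images and fixed $b_1,b_2$, condition (5) is met with $m=\mathcal O(s\ell^6)$. The success probability then tends to zero as $\ell\to\infty$, which disproves [1, Theorem 1]. It also shows that no extra logarithmic factors would allow a smaller power of $r$ in (8).

## IV. Proof of the Guarantees

### A. The Descent Cone

Let $\mathcal C$ be the closed convex cone generated by the convex set

$$\{H\in\operatorname{range}\mathcal L:\ \|M+H\|_*\le\|M\|_*\}.$$

**Lemma 1.** *Every $H\in\mathcal C$ satisfies $\|H\|_*^2\le9\mu\|u(H)\|_2^2$, where*

$$\mu=\frac{\rho_1r}{\delta_1\delta_2}(3+\log\delta_1)(3+\log\delta_2).$$

*Proof.* By homogeneity and continuity, we may assume $\|M+H\|_*\le\|M\|_*$. Let $P$ and $Q$ be the orthogonal projections onto the ranges of $V_L$ and $\overline{V_R}$, so that $M=PMQ$. Discarding off-diagonal blocks does not increase the nuclear norm, so, as in [16],

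$$\|M\|_*\ge\|M+H\|_*\ge\|M+PHQ\|_*+\|P^\perp HQ^\perp\|_*.$$

Hence $\|P^\perp HQ^\perp\|_*\le\|PHQ\|_*\le\|PH\|_*$. Writing $H=PH+P^\perp HQ+P^\perp HQ^\perp$ gives

$$\|H\|_*\le2\|PH\|_*+\|HQ\|_*.\tag{9}$$

To bound $\|PH\|_*$, we weight the rows. Consider one axis, drop the subscript $a$, and put

$$w(i)=\min\{2i+1,\ 2(d-1-i)+1,\ \delta\},\qquad0\le i<d.$$

The rows meeting an antidiagonal form an interval of some length $\omega\le\delta$. If $\omega<\delta$, this interval contains $0$ or $d-1$. Since $1+3+\dots+(2\omega-1)=\omega^2$, the sum of $w$ over the interval is at most $\omega^2$ in all cases. Moreover,

$$\sum_{i}\frac1{w(i)}\le\frac d\delta+2\sum_{v\le\delta,\ v\text{ odd}}\Big(\frac1v-\frac1\delta\Big)\le\frac d\delta+1+\log\delta\le\frac d\delta\,(2+\log\delta).\tag{10}$$

For $i\in J_L$, let $w_i$ be the product of the weights of its two coordinates. If $H=\mathscr H(h)$ has rows $H_i$, then

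$$\sum_iw_i\|H_i\|_2^2\le\sum_t\omega_t^2|h_t|^2=\|u(H)\|_2^2.$$

Every row of $V_L$ has squared norm $r$, so $\|Pe_i\|_2^2\le\rho_1r/p$. By Cauchy–Schwarz and (10),

$$\|PH\|_*\le\sum_i\|Pe_i\|_2\|H_i\|_2\le\Big(\frac{\rho_1r}{p}\sum_i\frac1{w_i}\Big)^{1/2}\|u(H)\|_2\le\sqrt\mu\,\|u(H)\|_2.$$

Exchanging rows and columns gives the same bound for $\|HQ\|_*$. Substitution in (9) finishes the proof. ∎

**Remark 3.** When $d_a\le d_a'$ for both $a$, the lemma holds with $1/\sigma_{\min}(G_L)$ in place of $\rho_1$. Indeed, $J_R$ contains $f_1f_2$ disjoint translates of $J_L$, where $f_a=\lfloor d_a'/d_a\rfloor$. Hence $\|Qe_j\|_2^2\le r/(f_1f_2\,p\,\sigma_{\min}(G_L))$. In the column version of (10), we then use $(d_a'/d_a+1+\log d_a)/f_a\le3+\log d_a$. Thus Remark 1 does not depend on how $G_R$ is read.

### B. Points of Least Norm

**Lemma 2.** *Let $\alpha\ge2$ be an even integer and $\beta=\alpha/(\alpha-1)$. If $H_0$ has least $S_\beta$ norm in a convex set $\mathcal S$ of matrices, then every $H\in\mathcal S$ satisfies*

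$$\|H\|_{S_\beta}^2\ge\|H_0\|_{S_\beta}^2+\frac{\|H-H_0\|_{S_\beta}^2}{\alpha-1}.$$

*Proof.* We may assume $H_0\ne0$. Separate $\mathcal S$ from the open ball of radius $\|H_0\|_{S_\beta}$ about zero. This gives $Z$ with $\|Z\|_{S_\alpha}=\|H_0\|_{S_\beta}$ and $\operatorname{Re}\langle Z,H\rangle\ge\|H_0\|_{S_\beta}^2$ on $\mathcal S$, with equality at $H_0$.

Fix a matrix $Y$, and for real $x$ put

$$Z_x=Z+xY,\qquad g(x)=\operatorname{tr}\big[(Z_xZ_x^{\mathrm H})^{\alpha/2}\big],\qquad\phi(x)=g(x)^{2/\alpha}=\|Z_x\|_{S_\alpha}^2.$$

The derivative $g''$ is a sum of $\alpha(\alpha-1)$ traces. By Hölder's inequality, each has modulus at most $\|Z_x\|_{S_\alpha}^{\alpha-2}\|Y\|_{S_\alpha}^2$. Since $2/\alpha\le1$,

$$\phi''\le\tfrac2\alpha\,g^{2/\alpha-1}g''\le2(\alpha-1)\|Y\|_{S_\alpha}^2.$$

If $Z_{x_0}=0$ for some $x_0$, then $\phi(x)=(x-x_0)^2\|Y\|_{S_\alpha}^2$, and the resulting bound on $\phi''$ still holds.

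Hölder's inequality also gives $\|H\|_{S_\beta}^2\ge2\operatorname{Re}\langle Z_x,H\rangle-\phi(x)$. For $H=H_0$ this is an equality at $x=0$, so $\phi'(0)=2\operatorname{Re}\langle Y,H_0\rangle$. For $H\in\mathcal S$, take $x=1$ and bound $\phi(1)$ by Taylor's formula:

$$\|H\|_{S_\beta}^2\ge\|H_0\|_{S_\beta}^2+2\operatorname{Re}\langle Y,H-H_0\rangle-(\alpha-1)\|Y\|_{S_\alpha}^2.$$

Maximizing over $Y$ proves the claim. ∎

### C. Adding One Sample at a Time

**Lemma 3.** *Let $y=(y_k)$ be $N$ linear functionals on $\mathbb C^{p\times q}$ with $|y_k(H)|\le\|H\|_*$. Let $\mathcal C$ be a closed convex cone on which $\|H\|_*^2\le\Gamma\|y(H)\|_2^2$, where $\Gamma>0$. Let $\Omega$ be a uniformly random set of $m$ indices. Outside an event of probability at most*

$$22N^2\Gamma\exp\Big(-\frac{2m}{15N\Gamma(1+\log p)}\Big),\tag{11}$$

*every $H\in\mathcal C$ satisfies $\|H\|_*\le12N\Gamma\max_{k\in\Omega}|y_k(H)|$.*

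*Proof.* Draw $k_1,\dots,k_m$ independently and uniformly. Completing them at random to a set of size $m$ produces a uniform $\Omega$, so it suffices to work with these draws. Take $\alpha=2\lfloor1+\log p\rfloor$ and $\beta=\alpha/(\alpha-1)$. Since $p^{2/\alpha}\le\mathrm e$,

$$\|H\|_{S_\beta}^2\le\|H\|_*^2\le\mathrm e\,\|H\|_{S_\beta}^2.$$

Put $\tau=1/(8\sqrt{N\Gamma})$. This tolerance serves only the noisy case; for exact recovery, $\tau=0$ would do. Fix an index $k_0$ and $\zeta\in\{\pm1,\pm\mathrm j\}$, and define the closed convex sets

$$\mathcal S_l=\{H\in\mathcal C:\ \operatorname{Re}(\zeta y_{k_0}(H))\ge1,\ \ |y_{k_i}(H)|\le\tau\text{ for }1\le i\le l\}.$$

Let $\nu_l$ be the minimum of $\|H\|_{S_\beta}^2$ on $\mathcal S_l$, with $1/\nu_l=0$ if the set is empty. All these sets lie in $\{\|H\|_*\ge1\}$, so $1/\nu_0\le\mathrm e$.

Condition on the first $l$ draws, and suppose that $\mathcal S_l$ is nonempty, with minimizer $H_l$. Put

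$$z_k=\max\{|y_k(H_l)|-\tau,\,0\},\qquad x_k=\frac{z_k^2}{\mathrm e\,\nu_l}\in[0,1].$$

If the next draw is $k$, every $H\in\mathcal S_{l+1}$ has $z_k\le|y_k(H-H_l)|\le\sqrt{\mathrm e}\,\|H-H_l\|_{S_\beta}$. Lemma 2, applied to $\mathcal S_l$, gives

$$\frac1{\nu_{l+1}}\le\frac1{\nu_l}\cdot\frac{1}{1+x_k/(\alpha-1)}\le\frac1{\nu_l}\Big(1-\frac{x_k}{\alpha}\Big).\tag{12}$$

The hypothesis on $\mathcal C$ gives $\|y(H_l)\|_2\ge\Gamma^{-1/2}=8\tau\sqrt N$, and therefore

$$\|z\|_2\ge\|y(H_l)\|_2-\tau\sqrt N\ge\tfrac78\|y(H_l)\|_2\ge\tfrac78\sqrt{\nu_l/\Gamma}.$$

The average of $x_k$ over $k$ is thus at least $49/(64\,\mathrm eN\Gamma)$. Averaging (12), iterating, and using $128\,\mathrm e/49<15/2$, we get

$$\mathbb E\,\frac1{\nu_m}\le\mathrm e\,\exp\Big(-\frac{2m}{15N\Gamma(1+\log p)}\Big).$$

By Markov's inequality and a union bound, outside an event of probability (11) we have $\nu_m>2N\Gamma$ for all $4N$ pairs $(k_0,\zeta)$.

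Now take a nonzero $H\in\mathcal C$, so that $y(H)\neq0$. Scale it so that the maximum of $\operatorname{Re}(\zeta y_{k_0}(H))$ over all pairs is one. Then $\|y(H)\|_2^2\le2N$, so $\|H\|_{S_\beta}^2\le\|H\|_*^2\le2N\Gamma$. For the maximizing pair, $H$ therefore lies in $\mathcal S_0$ but not in $\mathcal S_m$. Some sampled $|y_k(H)|$ must exceed $\tau$, while $\|H\|_*\le\sqrt{2N\Gamma}\le12N\Gamma\tau$. ∎

### D. Proofs of Theorems 1–3

Put $\Theta=\rho_1\rho_3rN/(\delta_1\delta_2)\ge1$. Condition (6) gives

$$N\ge m>112\,\Theta\log^4N.$$

This forces $\log N>15$, because the convex function $\mathrm e^x/x^4$ is below $112$ at both $x=\log2$ and $x=15$. Since $\delta_1\delta_2\le p\le N$, it follows that

$$(3+\log\delta_1)(3+\log\delta_2)\le\big(3+\tfrac12\log N\big)^2\le\tfrac12\log^2N,\qquad1+\log p\le\tfrac{16}{15}\log N.\tag{13}$$

By Lemma 1 and (4), every $H\in\mathcal C$ satisfies

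$$\|H\|_*^2\le9\mu\rho_3\|y(H)\|_2^2.\tag{14}$$

Hence Lemma 3 applies with $\Gamma=\frac{9}{2}\Theta\log^2N/N$, which is less than $1/24$. The probability (11) is at most

$$N^2\exp\Big(-\frac{m}{36\,\Theta\log^3N}\Big)\le N^{2-(b+1)}=N^{1-b}.$$

Outside this event,

$$\|H\|_*\le\frac N2\max_{k\in\Omega}|y_k(H)|\qquad\text{for all }H\in\mathcal C.\tag{15}$$

*Theorem 1.* Suppose that $X$ is feasible for (1) and $\|\mathcal L(X)\|_*\le\|M\|_*$. Then $H=\mathcal L(X-I)$ lies in $\mathcal C$, and $y_k(H)=0$ on $\Omega$. By (15), $H=0$, so $X=I$. ∎

*Theorem 2.* Since $I$ is feasible for (2), the matrix $H=\mathcal L(\widehat I-I)$ lies in $\mathcal C$, and $|\langle A_k,H\rangle|\le2\eta$ on $\Omega$. From $\langle A_k,B_k\rangle=1$ we get

$$\frac1{\|A_k\|}\le\|B_k\|_*\le\sqrt p\,\|B_k\|_{\mathrm F}\le\frac{\sqrt p\,\|\mathcal L\|_{\mathrm{op}}}{\sigma_{\min}(\Phi)\,\sigma_{\min}(\Psi)}.$$

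Now (15) gives (7). ∎

*Theorem 3.* Condition (8) is (6) with $\rho_3$ replaced by $\rho_3'=5\rho_1\rho_2rN\log^2N/(\delta_1\delta_2)\ge1$. Thus (13) still holds, and only (14) needs a new proof. For $H\in\mathcal C$, Lemma 1 and (3) give $\|H\|_*^2\le9\mu\|u(H)\|_1\|H\|_*$. The column sums of $K$ then yield

$$\|H\|_*\le9\mu\|Ky(H)\|_1\le9\mu\sqrt{\rho_2N}\,\|y(H)\|_2.$$

As $9\mu\rho_2N\le\rho_3'$ by (13), this is (14) with $\rho_3'$ in place of $\rho_3$. ∎

## V. Necessity of the Corrections

### A. The Window Factor

Take $\mathcal W=\mathcal F^{-1}$, $\Phi=\Psi=\mathrm{id}$, $d_a=n_a$, and the all-ones image. Then $r=\rho_1=\rho_2=\rho_3=1$, and (5) asks only for $m>c\log^4N$. However, the Hankel matrix is a single column, so the objective is the Frobenius norm. The feasible image $\mathcal P_\Omega(I)$ has a smaller objective than $I$ whenever $m<N$. Thus $\delta_1\delta_2$ cannot be replaced by $d_1d_2$ in (6).

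### B. The Kernel Factor

*Proof of Theorem 4.* Write $n=6s^2$ and $d=3s^2$. Index an $s\times s$ matrix $T_0$ by the nodes of a complete binary tree with $\ell$ levels. Its $(v,v')$ entry is one if $v'$ lies in the subtree rooted at $v$, and zero otherwise. Each column of $T_0$ has at most $\ell$ ones. Each row of $T_0^{-1}$ takes the value at a node and subtracts the values at its children, so it has at most three nonzero entries, all $\pm1$.

Let $T$ be the $n\times n$ block-diagonal matrix made of $2s$ copies of $\operatorname{diag}(\mathrm{id}_s,T_0,\mathrm{id}_s)$. We call the rows occupied by one copy of $T_0$ a *stripe*. Let $I$ be one on the stripes and zero elsewhere, and set

$$\mathcal W(X)=\mathcal F^{-1}(TX),\qquad\text{so that}\qquad\mathcal L(X)=\mathscr H(TX).$$

Then $(TI)_t=f(t_1)$, where $f$ is the subtree size on stripes and zero elsewhere. The function $f$ has period $3s$ and attains its maximum $s$ once per period.

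*Parameters.* Periodicity gives $r\le3s$. Since $3s$ divides $d$, we have $G_L=\mathrm{id}$ and $G_R\succeq\frac d{d+1}\,\mathrm{id}$. Hence $\rho_1\le2$.

The multiplicities are $\omega_t=\omega(t_1)\omega(t_2)$, with $\omega(x)=\min\{x+1,d,n-x\}$. On a stripe, $\omega(t_1)$ exceeds $s$ and varies by less than $s$, so any two of its values are within a factor of two. For a pixel $k$ in a stripe, $B_k$ is a sum of at most $\ell$ matrices $E_t$, and $A_k$ is a sum of at most three matrices $\pm E_t/\omega_t$. All these $t$ lie in the stripe and image column of $k$. Consequently,

$$\|B_k\|_1=\|B_k\|_{\mathrm F}^2\le2\ell\,\omega_k,\qquad\|A_k\|\le6/\omega_k,\qquad\|A_k\|_{\mathrm F}^2\le6/\omega_k.$$

Off the stripes, $B_k=E_k$ and $A_k=E_k/\omega_k$. Thus $\rho_2\le144\,\ell^2$.

*Objective of the true image.* Let $Z_{i,j}=1$ when $j\in J_L$ and $f(i_1+j_1)=s$, and let $Z_{i,j}=0$ otherwise. Each row of $Z$ has $sd$ ones and each column has at most $sd$, so $\|Z\|\le sd$. Since $\langle Z,M\rangle=d^2\cdot sd\cdot s$, we obtain $\|M\|_*\ge d^2s$.

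*A competing image.* The image $X=\mathcal P_\Omega(I)$ is feasible. The rank of $\mathcal L(X)$ and all the $\omega_t$ are at most $d^2$, so $\|\mathcal L(X)\|_*\le d^2\|TX\|_{\mathrm F}$. Hence $I$ can solve (1) only if $\|TX\|_{\mathrm F}\ge s$.

We may assume $m\le s^2$, as otherwise there is nothing to prove. Put $\theta=m/N$. The entry $(TX)_t$ counts the sampled pixels in a fixed set of size $f(t_1)$, so its second moment is at most $\theta f(t_1)+\theta^2f(t_1)^2$. Using $\theta s\le1$ and $\sum_tf(t_1)\le\ell N$, we get

$$\mathbb E\|TX\|_{\mathrm F}^2\le\theta(1+\theta s)\,\ell N\le2\ell m.$$

Markov's inequality completes the proof. ∎

**Remark 4.** Theorem 4 uses the freedom, allowed in [1], to choose any invertible transform. For the finite-difference transform [1, (12)] and a kernel with $\lambda\le5\sqrt N\log^2N$ nonzero taps, the printed theorem is true but vacuous.

To see this, take $H=\mathcal L(U_{(0,0)})$. It is proportional to $\mathscr H(h)$ with $h_t=1+(-1)^{t_1+t_2}$, so $\|H\|_1\ge\frac12\sqrt{pq}\,\|H\|_*$. At most $\lambda$ of the $y_k(H)$ are nonzero, so (3) and (4) give $\|H\|_1\le\sqrt{\rho_2}\,\lambda\|H\|_*$. Thus $\rho_2\ge pq/(4\lambda^2)$. Since $q\ge N$ for this transform, the right side of (5) is at least $28N^2\log^4N/\lambda^2>N$. We do not claim that (6) can be met in this case either.

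## VI. Conclusion

We proved a corrected form of the recovery guarantee of [1], together with its noisy version, from one estimate on the descent cone and a one-sample recursion for its points of least norm. The original statement follows when the windows span at most half of the Fourier grid and $\|K\|^2\le\rho_2$. For general transforms it fails: a guarantee based on $\rho_2$ alone needs a number of samples quadratic in the sparsity, up to logarithmic factors.
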